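\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm}
\usepackage[a4paper,left=30mm,top=35mm,body={155mm,235mm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Est}{\operatorname{Est}}

\begin{document}

\title{Instance-Optimal Sample Complexity of Certifying Approximate KKT Points of Analytic Problems with Expectation Objective Functions and Deterministic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
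\maketitle

\begin{abstract}
We determine how many samples are needed to find an $\eps$-KKT point of a given problem and certify it with confidence $1-\delta$. The objective function is an expectation with a known bound on the gradient variance, and the constraints are deterministic. The data are real analytic and may be nonconvex, the feasible set lies inside a known cube, and only samples are counted. Each such problem has a rational exponent $\alpha\in[0,2]$, and one procedure, which does not know $\alpha$, uses $O(\eps^{-\alpha}\ln(1/\delta))$ samples in expectation. If $\alpha>0$ and the variance is at most half of the known bound, no valid procedure improves on this by more than a problem-dependent constant, even one designed for the problem at hand. We also find all possible exponents, with complementarity measured by the products of multipliers and slacks. Without a constraint qualification every rational number in $[0,2]$ occurs. Under the Mangasarian--Fromovitz constraint qualification the exponents are exactly $0$, $1$ and the rationals in $[4/3,2]$. Under linear independence they are exactly $0$, $1$, $4/3$ and the rationals in $[3/2,2]$.
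\end{abstract}

\section{Introduction}

We consider the constrained stochastic program
\begin{equation}\label{eq:prob}
\begin{array}{rl}
\min\limits_{x} & f(x)=\E[F(x,\xi)]\\
\text{s.t.} & h(x)=0,\\
& c(x)\le 0,
\end{array}
\end{equation}
where $x\in\R^n$ and $h$, $c$ are known maps with values in $\R^{m_1}$, $\R^{m_2}$. Information on $f$ comes from independent samples of $\xi$, and the variance of $\nabla F(x,\xi)$ is at most a known number $V$. Constrained estimation and constrained learning lead to problems of this form. A method for \eqref{eq:prob} must at some point stop and declare that it has found an approximate Karush--Kuhn--Tucker (KKT) point. We ask how many samples this takes on a given problem, and how the answer depends on the constraint qualification.

Stochastic sequential quadratic programming (SQP) was developed for equality constraints by Berahas et al.\ \cite{BCRZ} and for inequalities by Na et al.\ \cite{NAK}, under the linear independence constraint qualification (LICQ). Qiu and Kungurtsev \cite{QK} combined the robust subproblems of Burke and Han \cite{BH} with the line search of Paquette and Scheinberg \cite{PS}, in order to work under an extended Mangasarian--Fromovitz constraint qualification (MFCQ) and with biased estimates. They measure stationarity by a linear program and study the first iteration at which this measure and the infeasibility are small. That iteration is defined through the true gradient, so their method cannot recognize it. They also leave open the possibility of fast local convergence. Our starting point is their measure, with one correction explained in Section~\ref{sec:measure}.

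Most complexity results concern the worst case over a class of problems. Without constraints, and in high dimension, it is of order $\eps^{-4}$, or $\eps^{-3}$ under mean-square smoothness \cite{Arj}. Bounds for constrained problems are given in \cite{COR,LMX,OT}. For an individual problem, Duchi and Ruan \cite{DR}, Davis et al.\ \cite{DDJ} and Gao et al.\ \cite{GNMN} identify the optimal asymptotic covariance. For nonlinear programs they assume LICQ, strict complementarity and second-order sufficiency. Instance-dependent bounds for convex problems appear in \cite{ZCDL,JP}. It is also known that growth of order $k$ in a convex problem gives the complexity $\eps^{-2(k-1)/k}$ for function values \cite{RS}, and that sample averages find a sharp minimizer with exponentially small failure probability \cite{SH00}. Statistical tests of optimality conditions go back to \cite{HS,SH98}; see also \cite{Roy} and the recent stopping rules in \cite{ALBJ,SPECTRA}. To our knowledge, the optimal cost of certification has not been determined for individual nonconvex problems with degenerate constraints or solutions.

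We determine it for problems with real analytic data whose feasible set lies inside a known cube. We associate with each such problem a rational number $\theta\in[0,1]$, and give one procedure that needs
\[
O\bigl(\eps^{-2\theta}\ln(1/\delta)\bigr)
\]
samples in expectation to return an $\eps$-KKT point with error probability at most $\delta$. There is no further logarithmic factor, and each sample is used for one gradient evaluation. If $\theta>0$ and the true variance is at most $V/2$, a matching lower bound holds on that same problem for every valid procedure (Corollary~\ref{cor:main}). The exponents that occur, over all dimensions, are exactly the following (Theorem~\ref{thm:spectrum}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Condition & Possible values of $\alpha=2\theta$\\ \hline
none & $\Q\cap[0,2]$\\
MFCQ & $\{0,1\}\cup(\Q\cap[4/3,2])$\\
LICQ & $\{0,1,4/3\}\cup(\Q\cap[3/2,2])$\\
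LICQ and strict complementarity & $\{0,2\}$\\ \hline
\end{tabular}
\end{center}
For example, some polynomial problem satisfying MFCQ has complexity $\eps^{-7/5}$, and no analytic problem satisfying LICQ does. The same number $\theta$ gives the tolerance that can be certified from gradients with an irreducible bias (Corollary~\ref{cor:bias}).

Three difficulties have to be addressed.
\begin{enumerate}[(a)]
\item The points that are cheapest to certify need not be solutions. For $f(x)=x^2$ on $[0,1]$, certifying $x=0$ requires the gradient to accuracy of order $\eps$, whereas accuracy of order $\sqrt\eps$ suffices at $x=\sqrt\eps/2$.
\item Such a point has to be found with no more samples, in order of magnitude, than its certification takes. This budget is unknown, and the KKT points need not be isolated.
\item Under MFCQ the multipliers are not unique, and they can approach their limits at fractional rates.
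\end{enumerate}
For (a) we introduce a margin, which is the largest gradient error that leaves a point approximately stationary. For (b) we show that the points of large margin converge at a polynomial rate as $\eps\to0$, so that a cheap search at a coarse tolerance localizes them. For (c) we take one point on a curve with fractional rates and build from it a line or a parabola with a better rate. This produces the gaps in the table. Gaps of a similar kind are known for \L ojasiewicz exponents of plane curve singularities \cite{GKP}.

The results concern samples only. Our procedure solves deterministic global optimization problems whose cost is not counted, and its constants depend on the problem and may be exponential in $n$. The last row of the table is the generic case \cite{SR}, so intermediate exponents are a feature of degenerate problems.

Section~\ref{sec:det} introduces the margin and proves the restrictions on $\theta$. Section~\ref{sec:stoch} gives the procedure and the upper and lower bounds. Section~\ref{sec:ex} constructs problems with every admissible exponent, and Section~\ref{sec:conc} concludes.

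\medskip
\noindent\emph{Notation}

\noindent The norm $\|\cdot\|$ is Euclidean. We write $G=(h,c)$, $Y=\R^{m_1}\times\R^{m_2}_+$ and $\La(x,y)=f(x)+y^TG(x)$ for $y=(\lambda,\mu)\in Y$. Derivatives of $\La$ are taken in $x$, and the columns of $\nabla G$ are the constraint gradients. We put $c^\pm=\max\{\pm c,0\}$ and $\phi(x)=\max\{\|h(x)\|_\infty,\|c^+(x)\|_\infty\}$. The signed coordinate vectors are $e_k$, $k\in\K=\{\pm1,\dots,\pm n\}$, with $e_{-k}=-e_k$. The letters $\kappa,\kappa',\kappa_0,\dots$ denote positive constants. They may depend on the problem, as may the constants in $O(\cdot)$, and may change from one statement to the next.

\section{A Deterministic Margin for Approximate KKT Points}\label{sec:det}

Throughout, $\Omega\subset\R^n$ is a known closed cube with side at least $1$.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}[({A}1)]
\item The set $\X=\{x\in\Omega:\phi(x)=0\}$ is nonempty and lies in the interior of $\Omega$.
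\item The functions $f$, $h$ and $c$ are real analytic on a neighborhood of $\Omega$.
\end{enumerate}
\end{assumption}

LICQ holds at $x\in\X$ if the gradients of the equalities and the active inequalities are linearly independent. We use MFCQ in its dual form: if $y\in Y$ vanishes on the inactive inequalities and $\nabla G(x)y=0$, then $y=0$. A problem \emph{satisfies} one of these conditions if it holds at every point of $\X$. It satisfies strict complementarity if, at every KKT point in $\X$, the active inequalities have positive multipliers.

\subsection{A measure for optimality}\label{sec:measure}

For $x\in\Omega$ and $g\in\R^n$ let
\[
D(x)=\{t:\ \nabla h(x)^Tt=0,\ \nabla c(x)^Tt\le c^-(x),\ \|t\|_\infty\le1\}.
\]
This polytope contains $0$. By linear programming duality,
\begin{equation}\label{eq:chi}
\chi(x,g):=\max_{t\in D(x)}(-g^Tt)=\min_{y\in Y}\bigl\{\|g+\nabla G(x)y\|_1+\mu^Tc^-(x)\bigr\}.
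\end{equation}
Up to the size of the box, this is the measure of \cite{QK} with the slack $c^-(x)$ inserted. The slack is needed: without it the measure vanishes at the nonstationary point $x=-1/2$ of $\min\{x:x^2\le1\}$.

\begin{definition}
A point $x\in\Omega$ is an $\eps$-KKT point if $\phi(x)\le\eps$ and $\chi(x,\nabla f(x))\le\eps$.
\end{definition}

By \eqref{eq:chi}, this bounds the infeasibility, the gradient of the Lagrangian and the products of multipliers and slacks. Other norms change $\eps$ by a constant factor and leave our exponents unchanged. We make no claim about other forms of complementarity, such as $\min\{\mu_i,c_i^-\}\le\eps$.

For $\eps\ge0$ define the \emph{margin}
\[
M_\eps(x,g)=\inf_{0\ne t\in D(x)}\frac{\eps+g^Tt}{\|t\|},\qquad M_\eps(x)=M_\eps(x,\nabla f(x)),
\]
with $\inf\emptyset=+\infty$. It is immediate that
\begin{equation}\label{eq:M}
M_\eps(x,g)\ge0\iff\chi(x,g)\le\eps,\qquad M_\eps(x,g')\ge M_\eps(x,g)-\|g'-g\|.
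\end{equation}
The margin of the problem is the nondecreasing function
\[
\gamma_\eps=\sup\{M_\eps(x):\ x\in\Omega,\ \phi(x)\le\eps\},\qquad\text{and we put}\quad\bar\gamma_\eps=\min\{1,\gamma_\eps\}.
\]
It can be bounded from below by exhibiting multipliers.

\begin{lemma}\label{lem:cert}
Let $x\in\Omega$, $\eta\ge\phi(x)$ and $\rho>0$. Suppose that for each $k\in\K$ there is $y^k=(\lambda^k,\mu^k)\in Y$ with
\[
(\mu^k)^Tc^-(x)\le\eta,\qquad\|\nabla\La(x,y^k)-\rho e_k\|\le\frac{\rho}{2\sqrt n}.
\]
Then $\gamma_\eta\ge M_\eta(x)\ge\rho/(2\sqrt n)$.
\end{lemma}
\begin{proof}
Given $t\in D(x)$, choose $k$ with $e_k^Tt\ge\|t\|/\sqrt n$. Then
\[
\eta+\nabla f(x)^Tt\ge\nabla\La(x,y^k)^Tt\ge\frac{\rho\|t\|}{2\sqrt n}.\qedhere
\]
\end{proof}

\subsection{The exponent of a problem}

We call a set or a function \emph{definable} if it is globally subanalytic. We use the following standard facts \cite{vdD,vdDM}.
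\begin{enumerate}[({D}1)]
\item Semialgebraic sets are definable, and so is the restriction to a compact cube of a function that is analytic near it. A set described by a first-order formula in definable objects is definable.
\item A definable family of nonempty sets has a definable selection.
\item A definable function $p:(0,\eps_0)\to\R$ either vanishes for all small $\eps$, or is $C^1$ for small $\eps$ and satisfies $p(\eps)\sim a\eps^\beta$ and $\eps p'(\eps)/p(\eps)\to\beta$ for some $a\ne0$ and $\beta\in\Q$.
\end{enumerate}

\begin{lemma}\label{lem:theta}
Under Assumption~\ref{ass}, $\gamma_\eps\ge\eps/\sqrt n$ for all $\eps>0$, and there are $\kappa>0$ and a unique $\theta\in\Q\cap[0,1]$ such that $\bar\gamma_\eps\sim\kappa\eps^\theta$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Minimize $f+\rho(\|h\|^2+\|c^+\|^2)$ over $\Omega$. As $\rho\to\infty$ the minimizers approach $\X$. For large $\rho$, a minimizer $x$ is therefore interior and has $\phi(x)\le\eps$. Taking $y=2\rho(h(x),c^+(x))$ in \eqref{eq:chi} gives $\chi(x,\nabla f(x))=0$. Since $\|t\|\le\sqrt n$ on $D(x)$, we get $M_\eps(x)\ge\eps/\sqrt n$. The second claim follows from (D1) and (D3).
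\end{proof}

We call $\theta$ the \emph{exponent} of the problem. We shall often use the following consequence of its definition. If $A,B>0$ and
\begin{equation}\label{eq:rate}
\gamma_{\kappa s^B}\ge\kappa's^A\ \text{ for all small }s>0,\qquad\text{then}\quad\theta\le A/B.
\end{equation}

\subsection{Exponents under MFCQ}

The next lemma shows that a curve of points with large margin must approach its limit quickly.

\begin{lemma}\label{lem:arc}
Suppose that Assumption~\ref{ass} and MFCQ hold. Let $\vartheta$ be rational with $\theta<\vartheta<1$, and put
\[
r=\eps^\vartheta,\qquad\sigma=\eps^{1-\vartheta}.
\]
Then there are a KKT point $x^*\in\X$ and bounded definable curves $x=x(\eps)\in\Omega$ and $y^k=y^k(\eps)\in Y$, $k\in\K$, such that the $y^k$ vanish on the inequalities inactive at $x^*$ and, as $\eps\to0$,
\begin{equation}\label{eq:arc}
\phi(x)\le\eps,\qquad\nabla\La(x,y^k)=re_k+O(\eps),\qquad y^k_iG_i(x)=O(\eps)\ \text{ for all }i,
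\end{equation}
and $x-x^*=O(\sigma)$.
\end{lemma}
\begin{proof}
For small $\eps$ we have $\gamma_\eps>r$. By (D2) there is a definable $x(\eps)$ with $\phi(x)\le\eps$ and $M_\eps(x)\ge r$. By (D3) it has a limit $x^*\in\X$. From \eqref{eq:M} we get $\chi(x,\nabla f(x)-re_k)\le\eps$, so \eqref{eq:chi} and (D2) give definable $y^k\in Y$ with
\[
\|\nabla\La(x,y^k)-re_k\|_1+(\mu^k)^Tc^-(x)\le\eps.
\]
The multipliers of the inequalities inactive at $x^*$ are $O(\eps)$, and we replace them by zero. The curves $y^k$ are bounded, because otherwise a limit point of $y^k/\|y^k\|$ would violate MFCQ at $x^*$. For an inequality with $c_i(x)<0$ the last display bounds $y_i^kG_i(x)$, and for every other constraint $|G_i(x)|\le\eps$. This proves \eqref{eq:arc}. Letting $\eps\to0$ shows that $x^*$ is a KKT point.

Now subtract the gradient relations for $k$ and $-k$, where $1\le k\le n$, and multiply by the derivative $x'=dx/d\eps$:
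\[
2rx_k'=\sum_i(y_i^k-y_i^{-k})\frac{d}{d\eps}G_i(x(\eps))+O(\eps\|x'\|).
\]
By (D3), $\frac{d}{d\eps}G_i(x(\eps))=O(|G_i(x)|/\eps)$ and $\eps\|x'\|=O(1)$. Hence \eqref{eq:arc} gives $x'=O(1/r)$. Integration from $0$ to $\eps$ yields $x-x^*=O(\sigma)$.
\end{proof}

We call $x\in\X$ \emph{sharp} if $M_0(x)>0$. This means that $\nabla f(x)^Tt>0$ for every nonzero $t$ in the linearized feasible cone at $x$.

\begin{theorem}\label{thm:mfcq}
Suppose that Assumption~\ref{ass} and MFCQ hold. Then $\theta\in\{0,\frac12\}\cup[\frac23,1]$. Moreover, $\theta=0$ if and only if $\X$ contains a sharp point.
\end{theorem}
\begin{proof}
A sharp point gives $\gamma_\eps\ge\gamma_0>0$, so $\theta=0$. It remains to show that $\theta<\frac12$ implies the existence of a sharp point, and that $\theta<\frac23$ implies $\theta\le\frac12$.

\emph{Case 1: $\theta<\frac12$.} Apply Lemma~\ref{lem:arc} with $\vartheta<\frac12$. Then $\sigma=o(r)$, and hence $\nabla\La(x^*,y^k)=re_k+o(r)$. Also $(\mu^k)^Tc^-(x^*)=0$. For one small $\eps$, Lemma~\ref{lem:cert} with $\eta=0$ and $\rho=r$ shows that $x^*$ is sharp.

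\emph{Case 2: $\theta<\frac23$.} Apply Lemma~\ref{lem:arc} with $\frac12<\vartheta<\frac23$, so that
\[
\eps=o(\sigma^2),\qquad\sigma^2=o(r),\qquad r=o(\sigma).
\]
Translate so that $x^*=0$. We omit the inequalities inactive at $0$, since they hold strictly nearby and have zero multipliers. We use Hoffman's bound \cite{Hof}: the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of the system.

Since $\nabla\La(0,y^k)=O(\sigma)$, there are $\bar y^k=(\bar\lambda^k,\bar\mu^k)\in Y$ with $\nabla\La(0,\bar y^k)=0$ and $y^k-\bar y^k=O(\sigma)$. We have $\nabla G(0)^Tx=G(x)+O(\sigma^2)$ and $G(x)=O(\sigma)$. Therefore, by \eqref{eq:arc},
\[
\nabla f(0)^Tx=-(\bar y^k)^TG(x)+O(\sigma^2)=-(y^k)^TG(x)+O(\sigma^2)=O(\sigma^2).
\]
So $x$ violates the system
\[
\nabla h(0)^Tu=0,\qquad\nabla c(0)^Tu\le0,\qquad\nabla f(0)^Tu\le0
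\]
by $O(\sigma^2)$, and there is a solution $u=x+O(\sigma^2)$. All terms in $\nabla\La(0,\bar y^k)^Tu=0$ are nonpositive, whence
\begin{equation}\label{eq:crit}
\bar\mu_i^k\nabla c_i(0)^Tu=0\quad\text{for all }i,k.
\end{equation}
By Taylor expansion,
\[
w^k:=\nabla^2\La(0,\bar y^k)u+\nabla G(0)(y^k-\bar y^k)=\nabla\La(x,y^k)+O(\sigma^2)=re_k+o(r).
\]
Fix $\eps$ so small that $\|w^k-re_k\|\le r/(4\sqrt n)$ for all $k$. From now on $r$, $u$, $y^k$ and $\bar y^k$ are constants. For $s\to0^+$ consider the points $su$ and the multipliers $y_s^k=(1-s)\bar y^k+sy^k\in Y$. By the choice of $u$ and by \eqref{eq:crit},
\[
\phi(su)=O(s^2),\qquad(\mu_s^k)^Tc^-(su)=O(s^2),\qquad\nabla\La(su,y_s^k)=sw^k+O(s^2).
\]
Lemma~\ref{lem:cert} with $\rho=sr$ gives $\gamma_{\kappa s^2}\ge\kappa's$ for small $s$. By \eqref{eq:rate}, $\theta\le\frac12$.
\end{proof}

\subsection{Exponents under LICQ}

Suppose that LICQ holds. A point $x^*\in\X$ is a \emph{vertex} if exactly $n$ constraints, equalities included, are active there. The negatives of these $n$ constraint functions form analytic coordinates near $x^*$. Set the equality coordinates to zero, denote the remaining ones by $z$, and let $\psi(z)$ be the corresponding value of $f$. Near $x^*$ the problem then reads $\min\{\psi(z):z\ge0\}$.

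\begin{lemma}\label{lem:vertex}
Suppose that Assumption~\ref{ass} and LICQ hold.
\begin{enumerate}[(i)]
\item For each vertex there is $\kappa>0$ with the following property. If $z\ge0$ is sufficiently close to $0$, $\partial_i\psi(z)\ge\rho>0$ for all $i$, and $z^T\nabla\psi(z)\le\eta$, then $\gamma_{2\eta}\ge\kappa\rho$.
\item In Lemma~\ref{lem:arc} the KKT point $x^*$ is a vertex, and there is a definable curve $z=z(\eps)\ge0$ such that, for all $i$ and small $\eps$,
\[
z=O(\sigma),\qquad\partial_i\psi(z)\ge\kappa r,\qquad z_i\,\partial_i\psi(z)=O(\eps),
\]
and $z_i=0$ whenever $\partial_i\psi(0)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B(x)$ be the matrix of the gradients at $x$ of the constraints active at $x^*$. Near a vertex it is invertible. By the chain rule, $y(x)=-B(x)^{-1}\nabla f(x)$ is the gradient of $f$ in the $n$ new coordinates.

(i) Let $x$ be the feasible point corresponding to $z$. Choose $\kappa_0$ with $\kappa_0\|B^{-1}\|\le1$ near $x^*$, and let $y^k=y(x)+\kappa_0\rho B(x)^{-1}e_k$, extended by zeros. Then $0\le\mu_i^k\le2\partial_i\psi(z)$ and $\nabla\La(x,y^k)=\kappa_0\rho e_k$. Apply Lemma~\ref{lem:cert}.

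(ii) By \eqref{eq:arc}, the range of $B(x)$ contains $n$ vectors $2re_k+O(\eps)$, $1\le k\le n$. They span $\R^n$ for small $\eps$, so at least $n$ constraints are active at $x^*$. By LICQ, $x^*$ is a vertex. Now \eqref{eq:arc} gives
\[
y^k=y(x)+rB(x)^{-1}e_k+O(\eps).
\]
Each row of $B(x^*)^{-1}$ is nonzero, and $\mu^k\ge0$ for all $k\in\K$. Hence $y_i(x)\ge\kappa r$ for every active inequality. Averaging $y^1$ and $y^{-1}$ gives $y_i(x)G_i(x)=O(\eps)$. Among the new coordinates of $x$, replace by zero those that belong to equalities, those that are negative, and those with $\partial_i\psi(0)>0$. Each of them is $O(\eps)$, so the gradient changes by $O(\eps)=o(r)$. The resulting $z$ has the stated properties.
\end{proof}

\begin{theorem}\label{thm:licq}
Suppose that Assumption~\ref{ass} and LICQ hold. Then $\theta\in\{0,\frac12,\frac23\}\cup[\frac34,1]$. If strict complementarity also holds, then $\theta\in\{0,1\}$.
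\end{theorem}
\begin{proof}
If $\theta<1$, Lemma~\ref{lem:vertex}(ii) provides a KKT vertex. Under strict complementarity all $\partial_i\psi(0)$ are positive there, and part (i) with $z=0$ and $\eta=0$ gives $\theta=0$.

For the first claim, by Theorem~\ref{thm:mfcq} it suffices to show that $\theta<\frac34$ implies $\theta\le\frac23$. Take $z(\eps)$ from Lemma~\ref{lem:vertex}(ii) with $\frac23<\vartheta<\frac34$, and let $\omega=r/\sigma=\eps^{2\vartheta-1}$. Then
\[
\omega\to0,\qquad\eps=o(\omega^2),\qquad\sigma^2=o(\omega),\qquad\sigma^3=o(r).
\]
Expand
\[
\partial_i\psi(z)=b_i+L_i(z)+Q_i(z)+O(\|z\|^3),
\]
where $b_i\ge0$, $L_i$ is linear and $Q_i$ is a quadratic form. By (D3), each of $z_i$ and $\partial_i\psi(z)$ is either $o(\omega)$ or at least $\kappa\omega$ for all small $\eps$. Let
\[
I=\{i:z_i=o(\omega)\},\qquad J=\{i:\partial_i\psi(z)=o(\omega)\}.
\]
Every index belongs to $I\cup J$, because $z_i\partial_i\psi(z)=o(\omega^2)$. For $i\in J$ we have $b_i=0$ and $L_i(z)=o(\omega)$. Let $u$ be the orthogonal projection of $z$ onto the fixed subspace
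\[
\{u:\ u_i=0\ (i\in I),\ \ L_i(u)=0\ (i\in J)\},
\]
and let $w=z-u$. Then $u=O(\sigma)$ and $w=o(\omega)$. For small $\eps$ the following hold.
\begin{itemize}
\item If $i\notin I$, then $u_i>0$. If $i\in I$, then $u_i=0$ and $w_i=z_i\ge0$.
\item If $b_i>0$, then $z_i=0$, so $u_i=w_i=0$.
\item If $b_i=0$ and $i\notin J$, then $L_i(u)=\partial_i\psi(z)+o(\omega)>0$.
\item If $i\in J$, then $L_i(u)=0$ and
\[
L_i(w)+Q_i(u)=L_i(z)+Q_i(z)+O(\sigma\|w\|)=\partial_i\psi(z)+o(r)>0.
\]
\end{itemize}
Fix such an $\eps$, and consider the parabola $z^s=su+s^2w$. For small $s>0$ these properties give $z^s\ge0$ and $\partial_i\psi(z^s)\ge\kappa s^2$ for all $i$. The product $z_i^s\partial_i\psi(z^s)$ is zero if $b_i>0$. It is $O(s)\,O(s^2)$ if $i\in J$, and $O(s^2)\,O(s)$ if $i\in I$ and $b_i=0$. Lemma~\ref{lem:vertex}(i) now yields $\gamma_{\kappa s^3}\ge\kappa's^2$, and $\theta\le\frac23$ by \eqref{eq:rate}.
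\end{proof}

\section{Stochastic setting}\label{sec:stoch}

\subsection{Algorithm}

Fix $\Omega$ and analytic constraints satisfying (A1). An \emph{instance} is the law of a random $C^1$ function $F(\cdot,\xi)$ with $C^1$ mean $f$ such that, for all $x\in\Omega$,
\begin{equation}\label{eq:var}
\E[\nabla F(x,\xi)]=\nabla f(x),\qquad\E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le V.
\end{equation}
A \emph{procedure} is given $\Omega$, $h$, $c$, $V$, $\eps\in(0,1)$ and $\delta\in(0,\frac14]$. It draws independent samples one after another, may inspect each sampled function in full, and may randomize. After $N$ samples it stops and returns a point $\hat x\in\Omega$. We put $N=\infty$ if it never stops.

\begin{definition}
A procedure is \emph{valid} if, on every instance,
\[
\Prob(N<\infty\ \text{and $\hat x$ is not an $\eps$-KKT point})\le\delta.
\]
\end{definition}

Our procedure uses samples only through an estimator $\Est(x,\tau,\eta)$, constructed in Section~\ref{sec:est}. With probability at least $1-\eta$ its output is \emph{accurate}, that is, within $\tau$ of $\nabla f(x)$.

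The basic step is the trial in Algorithm~\ref{alg:trial}, in which $a$ is a guess for $\theta$. A trial locates a promising region at a coarse tolerance, builds a polynomial model of the gradient there, and tests one candidate. A rough global search followed by a local polynomial fit is used in \cite{BGZ} to locate the maximum of a regression function. We write $\Lambda_q$ for the Lebesgue constant of tensor-product interpolation on a box with $2q+1$ equally spaced nodes per side. It depends only on $n$ and $q$.

\begin{algorithm}[ht]
\caption{Trial$(a,q,\eta)$}\label{alg:trial}
Set $\tau=\eps^a/q$, $\ \tau_1=\tau^{1/(n+3)}$, $\ \eps_1=\eps^{1/(n+3)}$ and $R=\eps^{1/q}$.
\begin{enumerate}
\item Divide $\Omega$ into $P=O(\tau_1^{-n})$ equal cubes of diameter at most $\tau_1$. On each cube let $g_1$ be the constant $\Est(x_c,\tau_1,1/(8P))$, where $x_c$ is its center.
\item Choose $x_1$ that maximizes $\min\{1,M_{\eps_1}(x,g_1(x))\}$ over $\{x\in\Omega:\phi(x)\le\eps_1\}$ to within $\tau_1$.
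\item Let $U=\{x\in\Omega:\|x-x_1\|_\infty\le R\}$. At each of its $P'=(2q+1)^n$ interpolation nodes $x$ compute $\Est(x,\tau/\Lambda_q,1/(8P'))$. Let $g_2$ be the polynomial interpolant.
\item Choose $x_2\in U$ with $\phi(x_2)\le\eps$ and $M_\eps(x_2,g_2(x_2))\ge4\tau$. If there is none, the trial fails.
\item Compute $g=\Est(x_2,\tau,\eta)$. If $M_\eps(x_2,g)\ge\tau$, return $x_2$. Otherwise the trial fails.
\end{enumerate}
\end{algorithm}

Steps 2 and 4 use no samples. By (D2), their choices can be made Borel functions of the estimates. Step 5 is a termination test, which can also be applied to an iterate of any other method. Since the right $a$ and $q$ are unknown, Algorithm~\ref{alg:main} interleaves all choices, as in Levin's universal search \cite{Lev}. Countably many guesses suffice because $\theta$ is rational.

\begin{algorithm}[ht]
\caption{Certified search}\label{alg:main}
\begin{enumerate}
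\item Fix an enumeration $(a_i,q_i)_{i\ge1}$ of $(\Q\cap[0,1])\times\{2,3,\dots\}$, independent of $\eps$ and $\delta$.
\item For $i,k\ge1$, job $(i,k)$ is Trial$(a_i,q_i,\delta2^{-i-k})$. Let $N_{ik}\ge1$ be the number of samples that it uses if it reaches Step 5. This number is known in advance.
\item Run the jobs in nondecreasing order of $2^ik^2N_{ik}$, each with fresh samples. Stop at the first job that returns a point, and return that point.
\end{enumerate}
\end{algorithm}

\subsection{Random gradient estimates}\label{sec:est}

We use the confidence amplification of Nemirovski and Yudin \cite{NY}. Form $\lceil8\ln(1/\eta)\rceil$ independent averages, each of $\lceil36V/\tau^2\rceil$ fresh gradient samples at $x$. Let $\Est(x,\tau,\eta)$ be an average that lies within $2\tau/3$ of more than half of the averages, or the first average if there is none.

Call an average good if it is within $\tau/3$ of $\nabla f(x)$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-\eta$. In that event every good average qualifies, and every qualifying average is within $2\tau/3$ of a good one. The output is then accurate.

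Step 1 of a trial uses $O(\tau_1^{-n-2}\ln(2/\tau_1))=O(\tau^{-1})$ samples. For fixed $q$, Step 3 uses $O(\tau^{-2})$ samples, and Step 5 uses $O(\tau^{-2}\ln(1/\eta))$. Hence
\begin{equation}\label{eq:cost}
N_{ik}\le\kappa_i\,\eps^{-2a_i}\bigl(k+\ln(1/\delta)\bigr),
\end{equation}
where $\kappa_i$ does not depend on $k$, $\eps$ or $\delta$.

\subsection{Guarantees with accurate estimates}

Consider the nonempty sets
\[
S_\eps=\{x\in\Omega:\ \phi(x)\le\eps,\ M_\eps(x)\ge\bar\gamma_\eps/2\}.
\]
The next lemma explains why a search at the coarse tolerance is informative.

\begin{lemma}\label{lem:haus}
Under Assumption~\ref{ass} there are $\kappa,\beta>0$ such that, for all sufficiently small $0<\eps\le\eps_1$ and all $x\in S_{\eps_1}$,
\[
\dist(x,S_\eps)\le\kappa\eps_1^\beta.
\]
\end{lemma}
\begin{proof}
The function $d_\eps(x)=\dist(x,S_\eps)$ is bounded and definable in $(\eps,x)\in(0,1)\times\Omega$. By (D3) it has a pointwise limit $d_0(x)$ as $\eps\to0$, and $d_0$ is definable. The functions $d_\eps$ are $1$-Lipschitz on the compact set $\Omega$, so the convergence is uniform. Thus $\sup_\Omega|d_\eps-d_0|$ is definable and tends to zero. By (D3) it is $O(\eps^\beta)$ for some $\beta>0$. For $x\in S_{\eps_1}$ we conclude that $d_\eps(x)=d_\eps(x)-d_{\eps_1}(x)=O(\eps_1^\beta)$.
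\end{proof}

\begin{lemma}\label{lem:success}
Under Assumption~\ref{ass} there are $q$ and $\eps_0>0$ such that, for $\eps\le\eps_0$, Trial$(\theta,q,\eta)$ returns a point whenever all its estimates are accurate.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ on $\Omega$, and choose $\kappa_0$ with $\bar\gamma_\eps\ge\kappa_0\eps^\theta$ for small $\eps$. With $\beta$ from Lemma~\ref{lem:haus}, fix $q$ so large that
\begin{equation}\label{eq:q}
(3+2L)q^{-1/(n+3)}\le\frac{\kappa_0}2,\qquad\frac1q<\frac\beta{n+3},\qquad\frac6q\le\frac{\kappa_0}2.
\end{equation}
After Step 1 we have $\|g_1-\nabla f\|\le(1+L)\tau_1$ on $\Omega$. By \eqref{eq:M},
\[
M_{\eps_1}(x_1)\ge\bar\gamma_{\eps_1}-(3+2L)\tau_1.
\]
Since $\tau_1=q^{-1/(n+3)}\eps_1^\theta$, the first inequality in \eqref{eq:q} gives $x_1\in S_{\eps_1}$. The second gives $\eps_1^\beta=o(R)$, so $U$ meets $S_\eps$ for small $\eps$ by Lemma~\ref{lem:haus}. By the third, $U$ contains a point with $\phi\le\eps$ and $M_\eps\ge6\tau$.

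Interpolation reproduces the Taylor polynomial of $\nabla f$ of degree $2q$ at $x_1$. The Taylor remainder on $U$ is $O(R^{2q})=O(\eps^2)=o(\tau)$, uniformly in $x_1$. The errors at the nodes contribute at most $\tau$. Hence $\|g_2-\nabla f\|\le2\tau$ on $U$ for small $\eps$. By \eqref{eq:M}, Step 4 finds a point $x_2$, and $M_\eps(x_2)\ge2\tau$. Finally $M_\eps(x_2,g)\ge\tau$ in Step 5.
\end{proof}

\subsection{Expected number of samples}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is valid. On every instance satisfying Assumption~\ref{ass} there are $\kappa,\eps_0>0$ such that
\[
\E[N]\le\kappa\,\eps^{-2\theta}\ln(1/\delta)\qquad\text{for all }\eps\le\eps_0\text{ and }\delta\le\tfrac14.
\]
\end{theorem}
\begin{proof}
If a job returns $x_2$ and its last estimate is accurate, then $x_2$ is an $\eps$-KKT point by \eqref{eq:M}. The probability of a wrong answer is therefore at most $\sum_{i,k}\delta2^{-i-k}=\delta$.

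Only finitely many jobs have $2^ik^2N_{ik}\le T$. Together they use at most $T\sum_{i,k}2^{-i}k^{-2}\le2T$ samples. Now let $i$ be the index of the pair $(\theta,q)$ from Lemma~\ref{lem:success}. Conditionally on the past, job $(i,k)$ returns a point with probability at least $1-\frac18-\frac18-\delta\ge\frac12$. The jobs $(i,1),(i,2),\dots$ are run in this order. If we imagine running all jobs, the first success among these occurs at $(i,k)$ with probability at most $2^{1-k}$, and it occurs almost surely. Thus
\[
\E[N]\le\sum_{k\ge1}2^{1-k}\cdot2\cdot2^ik^2N_{ik},
\]
and \eqref{eq:cost} completes the proof.
\end{proof}

\subsection{A lower bound for every valid procedure}

The proof below is a change of measure, as in sequential testing and best-arm identification \cite{GK}. It uses a rare contamination in the manner of Bahadur and Savage \cite{BS}. Since many outputs can be correct, a situation studied in \cite{DK}, we choose the alternative at random.

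\begin{theorem}\label{thm:lower}
Consider an instance for which \eqref{eq:var} holds with $V/2$ in place of $V$ and $0<\gamma_\eps<\infty$. On this instance every valid procedure satisfies
\[
\E[N]\ge\frac{V}{500\,n\,\gamma_\eps^2}\,\ln\frac2{5\delta}.
\]
This remains true if validity is required only on instances whose objective differs from $f$ by a linear function.
\end{theorem}
\begin{proof}
We may assume that $\E[N]<\infty$. For $v\ne0$ put $\pi=\|v\|^2/(\|v\|^2+V/2)$. Define a new instance by adding $v^Tx/\pi$ to each sampled function, independently with probability $\pi$. Its objective is $f(x)+v^Tx$. Its gradient variance is larger by $\|v\|^2(1-\pi)/\pi=V/2$, so \eqref{eq:var} holds.

Let $W_v$ be the event that the procedure stops at a point that is not an $\eps$-KKT point for the new objective. The new law of a sample is at least $1-\pi$ times the old one, and $1-\pi\ge\exp(-2\|v\|^2/V)$. Summing over the values of $N$ and using validity, we get
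\begin{equation}\label{eq:change}
\delta\ge\E\bigl[\mathbf 1_{W_v}\exp(-2N\|v\|^2/V)\bigr],
\end{equation}
where the expectation refers to the original instance.

Now draw $v$ from $\mathcal N(0,100\gamma_\eps^2I)$, independently of a run on the original instance. Condition on the output $\hat x$. If $\phi(\hat x)>\eps$, then $W_v$ holds for every $v$. Otherwise $M_\eps(\hat x)\le\gamma_\eps$, so there is a nonzero $t\in D(\hat x)$ with $\eps+\nabla f(\hat x)^Tt\le2\gamma_\eps\|t\|$. Then $W_v$ holds whenever $v^Tt<-2\gamma_\eps\|t\|$. This has the probability that a standard normal variable exceeds $1/5$, which is more than $2/5$.

Let $p\ge2/5$ be the joint probability of $W_v$. By independence, $\E[2N\|v\|^2/V]=200n\gamma_\eps^2\E[N]/V$. Average \eqref{eq:change} over $v$ and apply Jensen's inequality conditionally on $W_v$:
\[
\delta\ge p\exp\Bigl(-\frac{200n\gamma_\eps^2\E[N]}{pV}\Bigr)\ge\frac25\exp\Bigl(-\frac{500n\gamma_\eps^2\E[N]}{V}\Bigr).\qedhere
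\]
\end{proof}

For a given instance, let $N^*(\eps,\delta)$ be the infimum of $\E[N]$ over all valid procedures.

\begin{corollary}\label{cor:main}
Suppose that Assumption~\ref{ass} holds, that the gradient variance is at most $V/2$, and that $\gamma_\eps<\infty$ for some $\eps>0$. The last condition is automatic if $\theta>0$. Then, for all small $\eps$ and all $\delta\le\frac14$, the sample size $N$ of Algorithm~\ref{alg:main} satisfies
\[
\kappa\,\eps^{-2\theta}\ln(1/\delta)\le N^*(\eps,\delta)\le\E[N]\le\kappa'\eps^{-2\theta}\ln(1/\delta).
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:theta} and monotonicity, $0<\gamma_\eps=O(\eps^\theta)$. Also $\ln(2/(5\delta))\ge\frac13\ln(1/\delta)$ for $\delta\le\frac14$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

The finiteness condition excludes cases such as $n$ independent equalities, where no samples are needed.

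\subsection{Biased estimates}

Suppose now that the mean of the sampled gradient is only known to be within $b$ of $\nabla f(x)$, and that its variance is at most $V$. Validity is then required for all objectives and sampling laws related in this way.

\begin{corollary}\label{cor:bias}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item There is a valid procedure for which the bound of Theorem~\ref{thm:upper} holds whenever $b\le\kappa\eps^\theta$, where $\kappa>0$ depends on the problem.
\item If $b>\sqrt n\,\gamma_\eps$ and the samples are in fact unbiased, then every valid procedure stops with probability at most $2n\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Delete the jobs that request an accuracy smaller than $2b$. In the others, replace each call $\Est(x,\tau,\eta)$ by $\Est(x,\tau/2,\eta)$. The estimates then have the accuracy used in the proofs above. The trial in Lemma~\ref{lem:success} requests no accuracy smaller than $\eps^\theta/(q\Lambda_q)$, so it is kept if $b\le\eps^\theta/(2q\Lambda_q)$.

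(ii) The same sampling law is admissible for the $2n$ objectives $f(x)+be_k^Tx$. If $\phi(\hat x)\le\eps$, there is $t\in D(\hat x)$ with
\[
\eps+\nabla f(\hat x)^Tt<b\|t\|/\sqrt n\le b\|t\|_\infty.
\]
Hence every output is wrong for at least one of these objectives. Add the $2n$ error probabilities.
\end{proof}

Thus, for $\theta>0$ and $\delta<1/(2n)$, the smallest tolerance that can be certified with almost sure termination has order $b^{1/\theta}$ as $b\to0$. Under MFCQ this order is either $b^2$ or $b^p$ with $1\le p\le3/2$. For a practical SQP method with bounded errors, see \cite{OB}.

\section{Problems with prescribed exponents}\label{sec:ex}

We now show that Theorems~\ref{thm:mfcq} and~\ref{thm:licq} list all the restrictions. Every problem in this section has polynomial data and a compact feasible set, and $\Omega$ is any cube of side at least $1$ that contains this set in its interior.

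\subsection{A set of simple problems}\label{sec:simple}

For integers $1\le j\le2\ell$, consider
\[
\min\ -\frac{x^{j+1}}{j+1}\qquad\text{s.t.}\quad x^{2\ell}\le0.
\]
For $x>0$ we have $D(x)=[-1,0]$ and $M_\eps(x)=\eps+x^j$. For $x<0$ we have $D(x)=[0,1]$ and $M_\eps(x)=\eps-x^j$. Also $M_\eps(0)=\eps$. Hence $\gamma_\eps=\eps+\eps^{j/(2\ell)}$ for small $\eps$, and $\theta=j/(2\ell)$ is an arbitrary rational in $(0,1]$.

The next problems have two bound constraints and satisfy LICQ. For $f(x)=x$ on $[0,1]$ the origin is sharp, so $\theta=0$. For $f(x)=x^2$ on $[-1,1]$ no vertex is a KKT point, so $\theta=1$ by Lemma~\ref{lem:vertex}(ii). Both satisfy strict complementarity.

For $f(x)=x^k$ on $[0,1]$ with $k\ge2$, Lemma~\ref{lem:vertex}(i) with $z=s$ and \eqref{eq:rate} give $\theta\le(k-1)/k$. The only KKT point is $0$. If $\theta<\vartheta<(k-1)/k$, part (ii) would give $r=O(\sigma^{k-1})$, which is false. Hence $\theta=(k-1)/k$. This covers $\frac12$ and $\frac23$.

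\subsection{Problems on a simplex}\label{sec:simplex}

\begin{lemma}\label{lem:exlicq}
Every rational in $[\frac34,1)$ is the exponent of a polynomial objective on a simplex $\{x\ge0:\sum_lx_l\le1\}$. Such a problem satisfies LICQ.
\end{lemma}
\begin{proof}
Write the rational as $A/(A+1)$ with $A\ge3$. Write $A=p+2+j/\ell$ with integers $p\ge1$, $\ell\ge3$ and $0\le j<\ell$, and fix an integer $d\ge A+1$. The variables are $x=(u_0,\dots,u_\ell,v_0,\dots,v_{\ell+1})$. Define
\[
R_0=\sum_{i=0}^\ell u_i,\qquad R_i=u_{i-1}u_{i+1}-u_i^2\quad(0<i<\ell),\qquad R_\ell=u_0^3-u_\ell^2,\qquad R_{\ell+1}=u_0^pu_j^2,
\]
and let
\[
f(x)=\sum_{i=0}^{\ell+1}v_iR_i(u)+\sum_lx_l^d.
\]
At the origin, the coordinates of Lemma~\ref{lem:vertex} are $z=x$, and $\psi=f$.

\emph{Upper bound on $\theta$.} For small $s>0$ take
\[
u_i=2^{i^2-2\ell i}s^{1+i/(2\ell)},\qquad v_0=s^A,\qquad v_i=0\quad(i\ge1).
\]
Then $R_0\ge s$, and $R_i=3u_i^2$ has order $s^{2+i/\ell}$ for $0<i<\ell$. The values $R_\ell$ and $R_{\ell+1}$ are positive, of orders $s^3$ and $s^A$. Since $\partial f/\partial v_i\ge R_i$ and $\partial f/\partial u_i\ge v_0$ at this point, all partial derivatives are at least $\kappa s^A$. Moreover,
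\[
x^T\nabla f(x)=2v_0R_0+d\sum_lx_l^d=O(s^{A+1}).
\]
Lemma~\ref{lem:vertex}(i) and \eqref{eq:rate} give $\theta\le A/(A+1)$.

\emph{Lower bound on $\theta$.} Suppose that $\theta<\vartheta<A/(A+1)$ for a rational $\vartheta$. Then $\sigma^A=o(r)$. At a vertex $e_l$ we have $\partial_lf(e_l)=d>0$, so $-e_l$ is a feasible descent direction and $e_l$ is not a KKT point. The curve in Lemma~\ref{lem:vertex}(ii) therefore tends to the origin. Along it, $x\ge0$, $x=O(\sigma)$ and $R_i(u)+dv_i^{d-1}\ge\kappa r$. Since $d-1\ge A$, it follows that $R_i(u)\ge\kappa r/2>0$ for all $i$ and small $\eps$. Hence the $u_i$ are positive, $\ln u_i$ is convex in $i$, and $u_\ell\le u_0^{3/2}$. This gives $u_j\le u_0^{1+j/(2\ell)}$. Thus $R_{\ell+1}\le u_0^A=o(r)$, a contradiction.
\end{proof}

\subsection{Problems with dependent constraints}\label{sec:dep}

\begin{lemma}\label{lem:exmfcq}
Every rational in $(\frac23,\frac34)$ is the exponent of a polynomial problem satisfying MFCQ.
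\end{lemma}
\begin{proof}
Such a rational equals $(4-\beta)/(6-2\beta)$ with $\beta=j/\ell$ for integers $0<j<\ell$. In the variables $p=(u_0,\dots,u_\ell,w)$ let $P_1,P_2,\dots$ be the polynomials
\[
u_i^2-u_{i-1}u_{i+1}\quad(0<i<\ell),\qquad u_\ell^2,\qquad u_0^2u_j,\qquad wu_0u_j,\qquad u_0^4,\qquad w^4.
\]
Each $P_l$ is homogeneous, of degree $d_l\in\{2,3,4\}$. Their only common zero is $p=0$. Consider the problem
\[
\min_{p,\zeta}\ \zeta\qquad\text{s.t.}\quad\pm P_l(p)\le\zeta\ \text{ for all }l,\qquad\zeta\le1.
\]
Its feasible set is compact, by homogeneity. To check MFCQ we give a direction that strictly decreases all active constraint functions. If $\zeta<1$, take $(0,1)$. If $\zeta=1$, take $(-p,-1)$ and use Euler's identity $\nabla P_l(p)^Tp=d_lP_l(p)$.

Let $s=\eps^{(2-\beta)/(6-2\beta)}$, so that
\begin{equation}\label{eq:s}
\eps^{1/2}\le s\le\eps^{1/4},\qquad s^{3-\beta}\eps^{\beta/2}=\eps.
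\end{equation}
We show that $\gamma_\eps$ has order $\eps/s=\eps^{(4-\beta)/(6-2\beta)}$.

\emph{Upper bound on the margin.} Let $x=(p,\zeta)$ be an $\eps$-KKT point. Suppose first that $\zeta\ge\eps$. Since $|P_l|\le\zeta+\eps$, we have
\[
\tfrac12(\zeta-\eps)\le\zeta\mp(1-d_l/4)P_l.
\]
By Euler's identity, the direction $(-p/4,-(\zeta-\eps)/2)$ therefore satisfies the linearized inequalities in $D(x)$. As $\Omega$ is bounded, a fixed positive multiple of it belongs to $D(x)$. From $\chi\le\eps$ we obtain $\zeta=O(\eps)$. In all cases, then, $\zeta=O(\eps)$ and $P_l(p)=O(\eps)$.

Put $Z_i=\max\{|u_i|,\sqrt\eps\}$. Then $Z_i^2\le\kappa Z_{i-1}Z_{i+1}$ for $0<i<\ell$, and $Z_\ell=O(\sqrt\eps)$. The sequence $\ln Z_i+\frac12i^2\ln\kappa$ is thus convex, which gives $Z_j=O(Z_0^{1-\beta}\eps^{\beta/2})$. If $|u_0|\le s$, this and \eqref{eq:s} give $u_0u_j=O(\eps/s)$. If $|u_0|>s$, the same bound follows from $u_0^2u_j=O(\eps)$. Also $w^3=O(\eps^{3/4})=O(\eps/s)$.

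For small $\eps$, the vector $t$ with $t_u=0$, $t_w=1$ and $t_\zeta=\max\{|u_0u_j|,4|w|^3\}$ belongs to $D(x)$. Hence $M_\eps(x)\le\eps+t_\zeta=O(\eps/s)$. All other points with $\phi\le\eps$ have negative margin, so $\gamma_\eps=O(\eps/s)$.

\emph{Lower bound on the margin.} Let $x$ be the point
\[
u_i=s(\sqrt\eps/s)^{i/\ell},\qquad w=0,\qquad\zeta=\eps.
\]
By \eqref{eq:s} we have $u_i^2=u_{i-1}u_{i+1}$, $\ u_\ell^2=u_0^2u_j=\eps$, $\ u_0^4\le\eps$ and $\sqrt\eps\le u_i\le s$. So $x$ is feasible, and the constraints $\pm P_l\le\zeta$ have slack at most $2\eps$. Each $t=(t_p,t_\zeta)\in D(x)$ therefore satisfies
\[
|\nabla P_l(p)^Tt_p|\le\Delta:=t_\zeta+2\eps\qquad\text{for all }l.
\]
Write $t_{u_i}=u_i\nu_i$. These inequalities imply $|t_w|\le s\Delta/\eps$ and
\[
|2\nu_i-\nu_{i-1}-\nu_{i+1}|\le\Delta/\eps\quad(0<i<\ell),\qquad|2\nu_\ell|\le\Delta/\eps,\qquad|2\nu_0+\nu_j|\le\Delta/\eps.
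\]
The $\ell+1$ linear forms on the left do not depend on $\eps$, and they are independent. Indeed, if all of them vanish, then $\nu_i=(1-i/\ell)\nu_0$ and $(3-\beta)\nu_0=0$. Hence $\nu=O(\Delta/\eps)$. Since $|t_\zeta|\le\Delta+2\eps$, we get $\|t\|=O(s(\Delta+\eps)/\eps)$, and
\[
M_{3\eps}(x)=\inf_{0\ne t\in D(x)}\frac{\Delta+\eps}{\|t\|}\ge\kappa\,\frac\eps s.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:spectrum}
Over all dimensions and all problems satisfying Assumption~\ref{ass}, the set of exponents $\theta$ is exactly
\begin{enumerate}[(i)]
\item $\Q\cap[0,1]$, without a constraint qualification;
\item $\{0,\frac12\}\cup(\Q\cap[\frac23,1])$, under MFCQ;
\item $\{0,\frac12,\frac23\}\cup(\Q\cap[\frac34,1])$, under LICQ;
\item $\{0,1\}$, under LICQ and strict complementarity.
\end{enumerate}
In each case every value is attained with polynomial data.
\end{theorem}
\begin{proof}
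Lemma~\ref{lem:theta} and Theorems~\ref{thm:mfcq} and~\ref{thm:licq} exclude all other values. Since LICQ implies MFCQ, the listed values are attained by the problems of Section~\ref{sec:simple} and Lemmas~\ref{lem:exlicq} and~\ref{lem:exmfcq}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For analytic problems with a feasible set inside a known cube, one rational exponent governs the number of samples needed to certify an approximate KKT point, and one procedure attains it without knowing it. The constraint qualification determines which exponents are possible. This puts precise limits on fast certified convergence of stochastic methods. Under MFCQ and the assumptions of Corollary~\ref{cor:main}, either there is a sharp point and $O(\ln(1/\delta))$ samples suffice for all small tolerances, or every valid method needs at least order $\eps^{-1}\ln(1/\delta)$. If that order is not attainable, at least order $\eps^{-4/3}\ln(1/\delta)$ is necessary.

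We have not shown that a local method can attain the intermediate exponents. Such a method would have to seek points of large margin, which can differ from the solution. Finding classes of problems for which a few convex subproblems achieve this is a natural next step. The possible exponents in a fixed dimension, and for semidefinite constraints, also remain to be determined.

\end{document}
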